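# A short analysis of replacement algorithms for dictionary selection via a modular upper bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujii and Soma proved that $k'$ steps of Replacement Greedy or Replacement OMP achieve the approximation ratio $\kappa^{-2}(1-e^{-\kappa k'/p})$ for dictionary selection. Here $\kappa$ is a restricted condition number and $p$ is the replacement sparsity parameter of the constraint. We give a simpler proof by reducing the theorem to the case of a modular objective. Completing one square gives a modular upper bound on the objective, and the progress of both algorithms then follows from a single chain of three inequalities. For average sparsity, the reduction also improves the approximation ratio and the cost of finding a replacement.

## 1 Introduction

A sparse representation describes a signal by a few atoms of a dictionary. In *dictionary selection*, introduced by Krause and Cevher [9], the dictionary is chosen from a finite list of candidates and is shared by all data points.

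Let $V$ be the set of $n$ candidates, arranged as the columns of $\mathbf A\in\mathbb R^{d\times n}$, and let $\mathbf y_1,\dots,\mathbf y_T$ be the data points. A function $u_t\colon\mathbb R^V\to\mathbb R$ measures how well a coefficient vector represents $\mathbf y_t$. The usual choice is the $\ell^2$-utility $u_t(\mathbf x)=\|\mathbf y_t\|^2-\|\mathbf y_t-\mathbf A\mathbf x\|^2$. We seek a dictionary $X\subseteq V$ of at most $k$ atoms and supports $Z_1,\dots,Z_T\subseteq X$ that maximize

$$
f(Z)=\sum_{t=1}^T\ \max_{\operatorname{supp}(\mathbf x)\subseteq Z_t}u_t(\mathbf x),
$$

subject to a sparsity constraint on $Z=(Z_1,\dots,Z_T)$. Although $f$ need not be submodular, Fujii and Soma [6] obtained an approximation guarantee for two algorithms that repeatedly bring one atom into the supports in exchange for others. That guarantee is the subject of this paper.

### 1.1 Our contribution

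We reprove Theorems 4.1 and 4.2 of [6] together, with the same constants. To the current solution $Z$ we attach a *modular* function $L$, that is, a constant plus a sum of weights. It bounds $f$ from above on every feasible solution, and Replacement OMP is exactly the greedy step for $L$. If $Z'$ is the next solution and $Z^*$ is optimal, then

$$
f(Z^*)\le L(Z^*)\le L(Z)+p\bigl(L(Z')-L(Z)\bigr)\le\kappa^2f(Z)+p\kappa\bigl(f(Z')-f(Z)\bigr).
$$

So the gap $f(Z^*)-\kappa^2f(Z)$ shrinks geometrically, which is the theorem.

The proof in [6] tracks the gradient on $Z^*\setminus Z$ and the coefficients on $Z\setminus Z^*$. These quantities have different weights in the smoothness and concavity estimates. A third estimate is derived to reconcile them, and the three are combined while averaging over replacements.

Our construction of $L$ does not involve $Z^*$, and the constraint is used only for a modular function. The smoothness estimate is retained from [6]. The two concavity estimates and their weighted combination are replaced by the bound $f\le L$ and the evaluation of $L(Z)$. Table 1 compares the analyses.

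**Table 1.** The two analyses.

| | Fujii and Soma [6] | This paper |
|---|---|---|
| Quadratic estimates | three, derived separately | one formula, at two curvatures |
| Role of $Z^*$ in the estimates | through $Z^*\setminus Z$ and $Z\setminus Z^*$ | none |
| Recurrence | separate lemma, applicable if $\kappa\le p$ | direct, for every $\kappa$ |
| Parameter for average sparsity | $3k-1$ | $k+s-1$ |
| Gain of one atom for average sparsity | three priority queues, $O(T\log T)$ | one selection, $O(T)$ |

**Average sparsity.** The last two rows, in which $s\le k$ bounds the size of a support, are by-products of the reduction to modular functions. The proof of the main theorem does not depend on them.

### 1.2 Related work

Das and Kempe [3] studied dictionary selection through the submodularity ratio. Elenberg et al. [4] bounded this ratio by optimizing the quadratic models supplied by restricted concavity and smoothness, a device that both [6] and we use. Replacement Greedy is due to Stan et al. [11], who designed it for submodular objectives.

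The closest work is [6], together with its extension to local search by Fujii [5]. The latter expresses a similar analysis through *localizability*, an inequality that compares the summed gains of exchanges with the values of two solutions.

Our weights are, up to scaling, the squared coordinates of a gradient step. Ranking coordinates in this way is the idea behind the partial hard thresholding of Jain, Tewari, and Dhillon [8]. Modular bounds built at the current solution are familiar in submodular optimization [7, 10], and the geometric decrease of a gap is the classical argument of Nemhauser, Wolsey, and Fisher [10]. What we add is the particular upper bound $L$ and the reduction it permits.

**Organization.** Section 2 fixes the notation and assumptions, and Section 3 describes the constraints. Section 4 states the guarantees. Appendix A contains the proof of the main theorem, and Appendix B proves the supplementary results.

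## 2 Preliminaries

**Notation.** Write $[T]=\{1,\dots,T\}$ and $x_+=\max\{x,0\}$. We identify a tuple $(Z_1,\dots,Z_T)$ with the subset $Z=\{(t,a):a\in Z_t\}$ of $E=[T]\times V$. For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_T)\in\mathbb R^E$, put $u(\mathbf x)=\sum_tu_t(\mathbf x_t)$, so that

$$
f(Z)=\max\{u(\mathbf x):\operatorname{supp}(\mathbf x)\subseteq Z\}.
$$

The vector $\mathbf x_S$ agrees with $\mathbf x$ on $S$ and vanishes elsewhere, and $\mathbf 1_S$ is the indicator vector of $S$. For weights $c\in\mathbb R^E$, let $c(S)=\sum_{e\in S}c_e$. A set function is *monotone modular* if it equals a constant plus $c(S)$ for some $c\ge0$.

### 2.1 Restricted concavity and smoothness

Let $s\ge1$ bound the size of every feasible support $Z_t$. Let $\Omega_{s,q}$ be the set of pairs of $s$-sparse vectors in $\mathbb R^V$ that differ in at most $q$ coordinates.

**Assumption 2.1.** Each $u_t$ is continuously differentiable with $u_t(\mathbf 0)\ge0$. There are constants $m,M>0$ such that, for every $t$,

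$$
u_t(\mathbf x)-u_t(\mathbf w)-\langle\nabla u_t(\mathbf w),\mathbf x-\mathbf w\rangle\ 
\begin{cases}
\le-\frac m2\|\mathbf x-\mathbf w\|^2&\text{if }(\mathbf w,\mathbf x)\in\Omega_{2s,2s},\\[2pt]
\ge-\frac M2\|\mathbf x-\mathbf w\|^2&\text{if }(\mathbf w,\mathbf x)\in\Omega_{s,2}.
\end{cases}
$$

These are the restricted strong concavity and smoothness hypotheses of [6], where $m$ and $M$ are written $m_{2s}$ and $M_{s,2}$. That paper takes the utility to be nonnegative, which we need only at $\mathbf 0$. Both inequalities apply on $\Omega_{s,2}$, so $\kappa:=M/m\ge1$.

## 3 Generalized sparsity constraints

A sparsity constraint is a nonempty down-closed family $\mathcal I\subseteq2^E$. The *feasible replacements* of $Z\in\mathcal I$ for an atom $a$ form the family

$$
\mathcal F_a(Z)=\{S\in\mathcal I: S_t\subseteq Z_t\cup\{a\}\text{ and }|Z_t\setminus S_t|\le1\text{ for all }t\}.
$$

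Put $\mathcal F(Z)=\bigcup_{a\in V}\mathcal F_a(Z)$. In particular, $Z\in\mathcal F(Z)$.

**Definition 3.1** ($p$-replacement sparsity [6]). The constraint $\mathcal I$ is *$p$-replacement sparse* if, for all $Z,Z^*\in\mathcal I$, there are $Z^1,\dots,Z^p\in\mathcal F(Z)$ that together add each element of $Z^*\setminus Z$ at least once, and remove only elements of $Z\setminus Z^*$, each at most once.

**Remark 3.2.** The requirement that elements of $Z\cap Z^*$ are not removed is implicit in [6]. Lemmas C.1 and C.2 there use it when they charge all removals to $Z\setminus Z^*$. Without it the theorem is false, as Example B.1 shows.

The definition says that $\mathbf 1_{Z^*}-\mathbf 1_Z\le\sum_{j=1}^p(\mathbf 1_{Z^j}-\mathbf 1_Z)$ coordinatewise. Taking the inner product with nonnegative weights gives

$$
L(Z^*)-L(Z)\le p\max_{S\in\mathcal F(Z)}\bigl(L(S)-L(Z)\bigr)\qquad\text{for every monotone modular }L. \tag{1}
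$$

This is the only consequence of Definition 3.1 that we use.

**Example 3.3** (average sparsity [2]). For positive integers $s_1,\dots,s_T$ and $s'$, let

$$
\mathcal I=\{Z:|Z|\le s'\text{ and }|Z_t|\le s_t\text{ for all }t\}.
$$

For solutions using at most $k$ atoms, [6] obtains $p=k$ for individual matroids and block sparsity, and $p=3k-1$ for average sparsity. Proving (1) directly improves the last value.

**Proposition 3.4.** *Let $\mathcal I$ be an average sparsity constraint, and let $Z^*\in\mathcal I$ use at most $k$ atoms. Then (1) holds with $p=k+s-1$ for every $Z\in\mathcal I$.*

The proof is in Appendix B.

## 4 Algorithms

### 4.1 Replacement Greedy and Replacement OMP

Both algorithms start from $Z=\varnothing$. Each step moves to a replacement $S\in\mathcal F(Z)$ of maximum score and puts the corresponding atom into the dictionary. For Replacement Greedy, the score is $f(S)-f(Z)$. For Replacement OMP, it is

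$$
\frac1M\|\mathbf g_{S\setminus Z}\|^2-M\|\mathbf w_{Z\setminus S}\|^2, \tag{2}
$$

where $\mathbf w$ attains the maximum defining $f(Z)$ and $\mathbf g=\nabla u(\mathbf w)$.

**Theorem 4.1** (Fujii and Soma [6, Theorems 4.1 and 4.2]). *Let Assumption 2.1 hold, and let $\mathcal I$ be $p$-replacement sparse. For every $Z^*\in\mathcal I$, the solution $Z$ reached by either algorithm in $k'$ steps satisfies*

$$
f(Z)\ge\frac{m^2}{M^2}\left(1-\exp\left(-\frac{k'}{p}\frac Mm\right)\right)f(Z^*).
$$

The proof is in Appendix A.

**Remark 4.2.** The proof needs (1) only for the given $Z^*$ and the solutions visited by the algorithm. It also covers the inexact version in [6, Remark 4.4]: if each step attains a fraction $\tau\in(0,1]$ of the maximum score, the bound holds with $\tau k'$ in place of $k'$.

### 4.2 Complexity

The score (2) is modular in $S$. Under average sparsity, maximizing it for one atom amounts to selecting the largest entries of a list of length at most $2T$.

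**Theorem 4.3.** *Let Assumption 2.1 hold, let $\mathcal I$ be an average sparsity constraint with $s\le k$, and let $Z^*\in\mathcal I$ use at most $k$ atoms. After $k$ steps, Replacement OMP satisfies*

$$
f(Z)\ge\kappa^{-2}\left(1-e^{-\kappa k/(k+s-1)}\right)f(Z^*)\ge\kappa^{-2}\left(1-e^{-\kappa/2}\right)f(Z^*).
$$

*Given $\mathbf w$ and $\mathbf g$, each replacement can be found in $O(nT)$ time.*

The analysis in [6] gives the exponent $\kappa/3$ and time $O(nT\log T)$ for the same task. The cost of computing $\mathbf w$ and $\mathbf g$ is unchanged.

## A Proof for Replacement Greedy and Replacement OMP

Fix $Z\in\mathcal I$, with $\mathbf w$ and $\mathbf g$ as in (2). The vector $\mathbf w$ vanishes outside $Z$, and $\mathbf g$ vanishes on $Z$ by optimality. Define the monotone modular function

$$
L(S)=f(Z)-\frac m2\|\mathbf w\|^2+\frac1{2m}\sum_{e\in S}\bigl(g_e^2+M^2w_e^2\bigr).
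$$

The score (2) equals $\frac2\kappa(L(S)-L(Z))$, so Replacement OMP maximizes $L$ over $\mathcal F(Z)$.

**Lemma A.1.** *The function $L$ satisfies:*

- *(i) $f(S)\le L(S)$ for all $S\in\mathcal I$;*
- *(ii) $L(Z)\le\kappa^2f(Z)$;*
- *(iii) $L(S)-L(Z)\le\kappa\,(f(S)-f(Z))$ for all $S\in\mathcal F(Z)$.*

*Proof.* For $\lambda>0$, maximize $f(Z)+\langle\mathbf g,\mathbf x-\mathbf w\rangle-\frac\lambda2\|\mathbf x-\mathbf w\|^2$ over the vectors $\mathbf x$ supported on $S$. Completing the square gives the maximizer $\mathbf x=(\mathbf w+\mathbf g/\lambda)_S$. Since $g_ew_e=0$ for all $e$, the maximum is

$$
Q_\lambda(S)=f(Z)-\frac\lambda2\|\mathbf w\|^2+\frac1{2\lambda}\sum_{e\in S}\bigl(g_e^2+\lambda^2w_e^2\bigr).
$$

(i) Strong concavity, summed over $t$, gives $f(S)\le Q_m(S)$. Moreover, $Q_m(S)\le L(S)$ because $m\le M$.

(ii) By (i), $\rho:=L(\varnothing)\ge f(\varnothing)\ge0$. Hence $L(Z)=\rho+\kappa^2(f(Z)-\rho)\le\kappa^2f(Z)$.

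(iii) For each $t$, the maximizer differs from $\mathbf w$ only on $S_t\triangle Z_t$, which has at most two elements. Smoothness, summed over $t$, therefore gives $f(S)\ge Q_M(S)=f(Z)+(L(S)-L(Z))/\kappa$. ∎

*Proof of Theorem 4.1.* Consider a step from $Z$ to $Z'$, and let $\delta=\max_{S\in\mathcal F(Z)}(L(S)-L(Z))\ge0$. By (iii), the replacement chosen by Replacement OMP increases $f$ by at least $\delta/\kappa$. The one chosen by Replacement Greedy gains at least as much. For either algorithm, (i), (1), and (ii) now give

$$
f(Z^*)\le L(Z^*)\le L(Z)+p\delta\le\kappa^2f(Z)+p\kappa\bigl(f(Z')-f(Z)\bigr).
$$

For the gap $D(Z)=f(Z^*)-\kappa^2f(Z)$, this reads $D(Z')\le(1-\kappa/p)D(Z)$. Since $f$ never decreases, a nonpositive gap stays nonpositive. Thus in all cases

$$
D(Z')_+\le e^{-\kappa/p}D(Z)_+ .
$$

Initially $D(\varnothing)_+\le f(Z^*)$. After $k'$ steps we therefore have $f(Z^*)-\kappa^2f(Z)\le e^{-\kappa k'/p}f(Z^*)$, which is the claim. ∎

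For Remark 4.2, part (iii) shows that an inexact step of either algorithm gains at least $\tau\delta/\kappa$. The same proof then applies with $p/\tau$ in place of $p$.

## B Proofs for sparsity constraints

### B.1 Common elements must be kept

**Example B.1.** Let $T=1$ and $V=\{1,2,3,4\}$. Let $\mathcal I$ consist of $\{1,2,3\}$, $\{2,3,4\}$, and all sets of size at most two. For $Z\in\mathcal I$, each missing atom can be added by its own replacement, with no atom removed twice:

- If $|Z|\le1$, nothing needs to be removed.
- If $|Z|=2$, exchange the two missing atoms for different members of $Z$.
- If $|Z|=3$, exchange atoms $1$ and $4$.

After padding with copies of $Z$, this would make $\mathcal I$ $3$-replacement sparse if removals from $Z\cap Z^*$ were allowed.

Take the $\ell^2$-utility with $\mathbf A$ the identity and $\mathbf y_1=(\sqrt{11},\sqrt{10},\sqrt{10},\sqrt{11})$, so that $m=M=2$. Both algorithms reach $\{1,4\}$, of value $22$, and stay there. The optimum is $31$. With $k=k'=4$, the bound would be $31(1-e^{-4/3})>22.8$, which fails.

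### B.2 Average sparsity

Fix $Z\in\mathcal I$ and weights $c\ge0$. Call $\{t\}\times V$ *row $t$*, and call this row *full* if $|Z_t|=s_t$. From each nonempty row of $Z$, choose a lightest element and denote its weight by $b_t$. Let $B$ be the set of chosen elements, and put $r=s'-|Z|+|B|$.

For an atom $a$, let $N_a=\{(t,a):a\notin Z_t\}$. Form $P_a$ from $B\cup N_a$ by retaining only one heaviest element in each full row.

**Lemma B.2.** *Adding the $\min\{r,|P_a|\}$ heaviest elements of $P_a$ to $Z\setminus B$ gives a heaviest member of $\mathcal F_a(Z)$.*

*Proof.* Feasibility depends only on the row sizes. A replacement that removes an element of a row may therefore be assumed to remove the one in $B$. So it suffices to consider the sets $(Z\setminus B)\cup R$ with $R\subseteq B\cup N_a$. Such a set is feasible exactly when $|R|\le r$ and $R$ has at most one element in each full row. In a full row the heavier candidate is always at least as good, which leaves only the condition $|R|\le r$ for $R\subseteq P_a$. ∎

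*Proof of Proposition 3.4.* The constant term cancels in (1), so we may take $L=c$. Let $\delta_a=\max_{S\in\mathcal F_a(Z)}(c(S)-c(Z))$ and $\delta=\max_a\delta_a\ge0$.

For a threshold $\mu\ge0$, set $\pi_t=\max\{\mu,b_t\}$ if row $t$ is full, and $\pi_t=\mu$ otherwise. Define

$$
\phi(\mu)=\mu(s'-|Z|)+\sum_{e\in B}(\mu-c_e)_+,\qquad
\psi_a(\mu)=\sum_{(t,a)\in N_a}(c_{t,a}-\pi_t)_+ .
$$

Both functions are nonnegative, and $\psi_a$ is nonincreasing. Let $\mu_a$ be the largest weight of an element of $P_a$ not selected in Lemma B.2, or $0$ if all are selected. Then

$$
\delta_a=r\mu_a+\sum_{e\in P_a}(c_e-\mu_a)_+-c(B)=\phi(\mu_a)+\psi_a(\mu_a). \tag{3}
$$

The second equality uses $\mu-b+(b-\mu)_+=(\mu-b)_+$ for the elements of $B$. In a full row with two candidates, it also uses

$$
(\max\{b,x\}-\mu)_+=(b-\mu)_++(x-\max\{\mu,b\})_+ .
$$

Let $X^*$ be a nonempty set of at most $k$ atoms containing those used by $Z^*$. Choose $a_0\in X^*$ with the largest $\mu_{a_0}$, and set $\mu=\mu_{a_0}$. We have

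$$
c(Z^*)-c(Z)=\sum_t\pi_t\bigl(|Z_t^*|-|Z_t|\bigr)+\sum_{(t,a)\in Z\setminus Z^*}(\pi_t-c_{t,a})+\sum_{(t,a)\in Z^*\setminus Z}(c_{t,a}-\pi_t).
$$

The first sum is at most $\mu(s'-|Z|)$, because $\pi_t$ exceeds $\mu$ only in full rows, where $|Z_t^*|\le|Z_t|$. In the second sum, row $t$ contributes at most $s$ terms, each at most $(\mu-b_t)_+$. The third sum is at most $\sum_{a\in X^*}\psi_a(\mu)$. Hence

$$
c(Z^*)-c(Z)\le(s-1)\phi(\mu)+\bigl(\phi(\mu)+\psi_{a_0}(\mu)\bigr)+\sum_{a\in X^*\setminus\{a_0\}}\psi_a(\mu).
$$

By (3), $\phi(\mu)\le\phi(\mu)+\psi_{a_0}(\mu)\le\delta$, and $\psi_a(\mu)\le\psi_a(\mu_a)\le\delta$ for all $a\in X^*$. The right-hand side is thus at most $(k+s-1)\delta$. ∎

### B.3 Proof of Theorem 4.3

The approximation ratio follows from Proposition 3.4 and Remark 4.2. For the running time, take $c_e=g_e^2+M^2w_e^2$, so that the score (2) equals $(c(S)-c(Z))/M$. These weights and the set $B$ can be computed in $O(nT)$ time. For each atom $a$, the set $P_a$ has at most $2T$ elements. Any prescribed number of the largest entries of a list can be selected in linear time [1]. Lemma B.2 therefore gives the best replacement for $a$ and its score in $O(T)$ time, and for all atoms in $O(nT)$ time. ∎
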